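# Viterbi Training for PCFGs: Optimal Hardness of Approximation and a Matching Initializer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well Viterbi training, the joint maximization of likelihood over rule probabilities and hidden derivations, can be approximated. Cohen and Smith (2010) proved that ratio $1/2+\epsilon$ is NP-hard. We show that, for grammars in Chomsky normal form over a binary alphabet and samples of total length $L$, the best ratio attainable in polynomial time is $L^{-(1/2\pm o(1))L}$, unless NP has randomized subexponential-time algorithms. A simple initializer attains it. Assuming only P ≠ NP, we exclude ratio $2^{-L(\log L)^{1-\epsilon}}$. When only the lexicon may grow and there are $k$ tags, we show that ratio $(1/k)^L$ is attainable and ratio $(1/k+\epsilon)^L$ is NP-hard.

## 1 Introduction

Viterbi EM is a common way to fit a probabilistic context-free grammar (PCFG) to unannotated text (see, e.g., Spitkovsky et al., 2010). It alternately parses the sample and re-estimates the rule probabilities from the parses. The optimization problem that it solves locally is called Viterbi training.

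Cohen and Smith (2010) showed that it is NP-hard to tell whether the optimum of this problem is $1$ or at most $1/2$. Repeating their training string widens the gap to $2^{-L^{1-\epsilon}}$, where $L$ is the total length of the sample. Abe and Warmuth (1992) had obtained a gap of that form for the likelihood of probabilistic automata. Both gaps vanish when measured in bits per token, so they leave room for an algorithm whose per-token loss tends to zero.

In this paper we determine the unavoidable loss. For grammars in Chomsky normal form over any fixed alphabet of at least two letters, it is $(\frac12\pm o(1))\log L$ bits per token.

- Unless NP has randomized subexponential-time algorithms, optimum $1$ cannot be distinguished in polynomial time from optimum below $L^{-(1/2-\epsilon)L}$. This holds for a single binary string and a non-recursive grammar (Theorem 7).
- A polynomial-time initializer always reaches $L^{-(1/2+o(1))L}$, so the constant $1/2$ is optimal (Theorem 10).
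- Distinguishing $1$ from $2^{-L(\log L)^{1-\epsilon}}$ is NP-hard (Theorem 3).

The same bounds hold for the marginal likelihood. We also answer a question of Cohen and Smith, who asked whether Viterbi training stays hard when the number of non-lexical rules is bounded. It does, and the best per-token ratio with $k$ tags is exactly $1/k$ (Theorems 9 and 11).

We fix notation in §2 and state the problem in §3. In §4 we give the reduction to grammars, and in §5 we derive the optimal bound from it. In §6 we treat marginal likelihood and bounded syntax. The matching algorithms are in §7, and earlier work is discussed in §8.

## 2 Background and Notation

Logarithms are to base 2, and $[N]=\{1,\dots,N\}$. Every grammar $\boldsymbol G$ is in Chomsky normal form (CNF). It has:

- a terminal alphabet $\Sigma$ and a set of nonterminals with start symbol $S$;
- *binary* rules $A\to BC$;
- *lexical* rules $A\to a$, with $a\in\Sigma$.

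A *tag* is a nonterminal that has a lexical rule. We sometimes write a rule with more than two nonterminals on the right. This abbreviates a chain of binary rules through fresh nonterminals, each of which has just one rule.

Parameters $\boldsymbol\theta$ give a probability distribution over the rules of each nonterminal. If $z$ is a derivation of $x$, then $p(x,z\mid\boldsymbol\theta)$ is the product of the probabilities of the rules in $z$, with multiplicity.

Our strongest bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPSUBEXP}$, where $\mathrm{BPSUBEXP}=\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta})$.

We use the following form of the PCP theorem (Arora et al., 1998; Feige, 1998). Call a CNF formula *regular* if each clause has three distinct variables and each variable occurs in five clauses.

**Fact A.** *There is $\gamma_0>0$ for which it is NP-hard to distinguish satisfiable regular formulas from those in which every assignment falsifies at least a $\gamma_0$ fraction of the clauses.*

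We call formulas of the second kind *far*. We also use two standard inequalities (Boucheron et al., 2013).

**Fact B.** *Given at most $R$ functions with values in $[0,1]$ and $r$ i.i.d. sample points, the largest absolute difference between an empirical mean and the corresponding true mean has expectation at most $\sqrt{\ln(2R)/(2r)}$.*

**Fact C (McDiarmid).** *Let $Y$ be a function of $n$ independent variables, each of which can change it by at most $c$. Then each of the events $Y\ge \mathbb EY+a$ and $Y\le \mathbb EY-a$, for $a>0$, has probability at most $\exp(-2a^2/(nc^2))$.*

## 3 Viterbi Training

**Problem 1.** ViterbiTrain

**Input:** *A grammar $\boldsymbol G$ and strings $x_1,\dots,x_n$ in its language, of total length $L$.*

**Output:** *Parameters $\boldsymbol\theta$ and derivations $\boldsymbol z=(z_1,\dots,z_n)$ of these strings that maximize*
$$\mathcal L(\boldsymbol\theta,\boldsymbol z)=\prod_{i=1}^n p(x_i,z_i\mid\boldsymbol\theta).$$

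Write $\mathrm{OPT}\le1$ for the maximum. An algorithm has *ratio* $\rho$ if it always returns a solution of value at least $\rho\cdot\mathrm{OPT}$. Running times are measured in the size of the whole input, including the grammar.

For fixed $\boldsymbol z$, relative frequencies are the best parameters. They remain best among nonnegative weights that sum to at most one for each nonterminal. Their value $\mathcal L^*(\boldsymbol z)$ is a rational number that can be computed exactly in polynomial time.

This value factors into a syntactic part and a lexical part. Let $F_{A\to\alpha}$ count the uses of a rule in $\boldsymbol z$. Let $F_A$ count all expansions of $A$, and $F_A^{\rm lex}$ its lexical expansions. Put
$$\mathrm{Syn}(\boldsymbol z)=\prod_{A\to BC}\Big(\frac{F_{A\to BC}}{F_A}\Big)^{F_{A\to BC}}\prod_A\Big(\frac{F_A^{\rm lex}}{F_A}\Big)^{F_A^{\rm lex}},$$
omitting factors with exponent zero. Let (word, tag) be the terminal and its parent at a uniformly random position of the sample. What remains of $\mathcal L^*(\boldsymbol z)$ is $\prod_{A\to a}(F_{A\to a}/F_A^{\rm lex})^{F_{A\to a}}=2^{-L\,H(\text{word}\mid\text{tag})}$. Hence
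$$\mathcal L^*(\boldsymbol z)=2^{-L\,H(\text{word})}\cdot\mathrm{Syn}(\boldsymbol z)\cdot2^{L\,I(\text{word};\text{tag})},\tag{1}$$
where $H$ is entropy and $I$ is mutual information. The first factor depends only on the sample.

## 4 Hardness of Viterbi Training

Our two bounds for binary strings pass through the following problem.

**Problem 2.** ConstraintCost

**Input:** *A system $\Phi$ of $C\ge2$ constraints of arity $K\ge2$ on variables with values in $[\Lambda]$. Constraint $i$ has variables $u_{i1},\dots,u_{iK}$, not necessarily distinct, and an explicitly listed nonempty set $O_i\subseteq[\Lambda]^K$ of permitted tuples.*

**Output:** *With $P=CK$, the number*
$$\mathrm{cost}(\Phi)=\min\ \frac1P\sum_{i,j}\log\frac1{\mu_{u_{ij}}(o_{ij})},$$
*where the minimum is over tuples $o_i\in O_i$ and distributions $\mu_u$ on $[\Lambda]$, one for each variable.*

We call the $P$ pairs $(i,j)$ *slots*. A satisfiable system has cost zero.

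We shall build a grammar that charges $\mathrm{cost}(\Phi)$ bits for almost every token. The difficulty is that checking a value against a binary string takes $\log\Lambda$ tokens. We therefore make the grammar choose the value many times and check only the sum of its choices. Convexity, used as in Behrend (1946), forces all the choices to agree.

Assume $\Lambda=2^{d^2}$ with $d\ge2$, and identify $[\Lambda]$ with $\{0,\dots,2^d-1\}^d$. Define
$$T=d^3,\qquad \Gamma=(\mathbb Z_{T2^d})^d\times\mathbb Z_{Td4^d},\qquad v(b)=(b,\|b\|_2^2)\in\Gamma .$$
Let $T'=\lceil\log|\Gamma|\rceil=d^2+O(d\log d)$. Fix an injection $\mathrm{code}:\Gamma\to\{0,1\}^{T'}$ and an enumeration $y_1,\dots,y_{|\Gamma|}$ of $\Gamma$.

The grammar $\boldsymbol G_\Phi$ and the string $x_\Phi$ are as follows. Here $u$ ranges over variables, $b$ over $[\Lambda]$ and $y$ over $\Gamma$.

1. The lexical rules are $Z_0\to0$ and $Z_1\to1$.
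2. For $0\le\tau<T$, there is a rule $B_{u,\tau,y}\to Z_0\,B_{u,\tau+1,y+v(b)}$. We denote its probability by $\theta_{u,\tau,y}(b)$.
3. There is a rule $B_{u,T,y}\to Z_{c_1}\cdots Z_{c_{T'}}$, where $c=\mathrm{code}(y)$.
4. There is a rule $V_{u,b}\to B_{u,0,y_1-Tv(b)}\cdots B_{u,0,y_{|\Gamma|}-Tv(b)}$.
5. For each constraint $i$ and each $o\in O_i$, there is a rule $A_i\to V_{u_{i1},o_1}\cdots V_{u_{iK},o_K}$. We denote its probability by $\theta_i(o)$.
6. The start rule is $S\to A_1\cdots A_C$.
7. The string is $x_\Phi=\big(0^T\mathrm{code}(y_1)\cdots0^T\mathrm{code}(y_{|\Gamma|})\big)^P$.

The grammar is non-recursive and can be built in time polynomial in $\Lambda$ and the size of $\Phi$. As $d\to\infty$, the length of the string is
$$L=P\,|\Gamma|\,(T+T')=P\Lambda^{1+o(1)}.\tag{2}$$

**Lemma 1.** *If $v(b_1)+\dots+v(b_T)=Tv(b)$ in $\Gamma$, then $b_1=\dots=b_T=b$.*

*Proof.* Computed over the integers, each coordinate of either side is nonnegative and smaller than its modulus. The equation therefore holds in $\mathbb Z^{d+1}$, and
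$$\sum_\tau\|b_\tau-b\|^2=\sum_\tau\|b_\tau\|^2-2\Big\langle\sum_\tau b_\tau,b\Big\rangle+T\|b\|^2=0.\qquad\square$$

**Lemma 2.** *For $\boldsymbol G_\Phi$ and the single string $x_\Phi$,*
$$\mathrm{OPT}=\max_{\boldsymbol\theta}\sum_z p(x_\Phi,z\mid\boldsymbol\theta)=2^{-\frac{T}{T+T'}L\,\mathrm{cost}(\Phi)},$$
*and $T/(T+T')=1-O(1/d)$.*

*Proof.* Each nonterminal derives strings of only one length. So in any derivation of $x_\Phi$, the symbol $B_{u,0,y-Tv(b)}$ introduced by $V_{u,b}$ must derive $0^T\mathrm{code}(y)$. To do so it must reach $B_{u,T,y}$ by $T$ rules of type 2. By Lemma 1, the only way is to choose $b$ at every step. Derivations of $x_\Phi$ thus correspond bijectively to choices $\boldsymbol o\in O_1\times\dots\times O_C$.

After $\tau$ steps, the walk just described is at $y-(T-\tau)v(b)$. As $y$ runs through $\Gamma$, so does this element. Each occurrence of $V_{u,b}$ therefore uses every $B_{u,\tau,y}$ with $\tau<T$ exactly once, with value $b$. Consequently
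$$p(x_\Phi,z_{\boldsymbol o}\mid\boldsymbol\theta)=\prod_i\theta_i(o_i)\cdot\prod_{\tau<T}\prod_{y\in\Gamma}\Big[\prod_{i,j}\theta_{u_{ij},\tau,y}(o_{ij})\Big].$$
Each bracket is at most $2^{-P\,\mathrm{cost}(\Phi)}$, and $\sum_{\boldsymbol o}\prod_i\theta_i(o_i)=1$. So the sum over all derivations is at most $2^{-T|\Gamma|P\,\mathrm{cost}(\Phi)}$.

A single derivation attains this value. Take $\boldsymbol o$ and $\mu$ optimal for $\Phi$, and set $\theta_i(o_i)=1$ and $\theta_{u,\tau,y}=\mu_u$. Eq. 2 gives the stated exponent. □

For a first application we use the PCP of Dinur et al. (2011), as stated by Dinur et al. (2015, Theorem 1.5). For every $\epsilon'>0$, each language in NP has a nonadaptive verifier with the following properties on inputs of length $n_0$:

- It uses $O(\log n_0)$ random bits and makes $K=O(1/\epsilon')$ queries.
- It has perfect completeness and soundness error $\delta=2^{-(\log n_0)^{1-\epsilon'}}$.
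- Its proof alphabet has size polynomial in $1/\delta$.

**Theorem 3.** *For every $\epsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}<2^{-L(\log L)^{1-\epsilon}}$, even for one binary string and a non-recursive CNF grammar.*

*Proof.* Take $\epsilon'=\epsilon/2$. Form one constraint for each random string of the verifier, permitting the accepted answers. By merging repeated queries and padding with fresh variables, we may assume that each constraint has $K$ distinct variables. If a constraint permits nothing, the input is a no-instance and we are done. Otherwise take the least $d\geq 2$ for which $\Lambda=2^{d^2}$ is at least both $n_0$ and the alphabet size. The construction takes polynomial time, and $\log L=\Theta(\log n_0)$.

A yes-instance has cost zero, so $\mathrm{OPT}=1$. For a no-instance, take optimal $\boldsymbol o$ and $\mu$. Draw a proof with independent entries from the $\mu_u$, replacing values outside the proof alphabet arbitrarily. Constraint $i$ holds with probability at least $\prod_j\mu_{u_{ij}}(o_{ij})$. The arithmetic mean of these products is therefore at most $\delta$, and so is their geometric mean. This says that $\mathrm{cost}(\Phi)\ge(\log n_0)^{1-\epsilon/2}/K$. Lemma 2 gives the claim for all large $n_0$. □

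Using $n$ copies of the string raises OPT to the power $n$, so the bound also holds for samples longer than the grammar. Under the sliding scale conjecture (Bellare et al., 1993), which allows $\delta=1/n_0$ with constant $K$, the same proof gives the gap $L^{-cL}$ for some $c>0$.

## 5 Optimal Hardness of Approximation

By Eq. 2 and Lemma 2, we reach the exponent $1/2$ if we can construct systems with
$$P\approx\Lambda\qquad\text{and}\qquad\mathrm{cost}(\Phi)\approx\log\Lambda$$
in the unsatisfiable case. Such a system has far fewer variables than values. Even if each variable may list $\Lambda^{1-\eta}$ values, most slots must receive an unlisted one.

The argument for Theorem 3 cannot provide this. Some constraint can always be satisfied, so $\delta\ge1/C$, and the resulting bound on the cost is at most $(\log C)/K$. We give a direct construction instead.

Throughout this section $m\ge2$ is a constant.

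### 5.1 Placing a Formula on a Grid

A *line* of $[N]^m$ in direction $j$ is obtained by fixing every coordinate except the $j$th. There are $mN^{m-1}$ lines. A coloring $f:[N]^m\to\Delta$ restricts on a line $\ell$ to a word $f|_\ell\in\Delta^N$. Distances between words are relative Hamming distances, and the distance to the empty set is $1$.

**Lemma 4.** *There are a finite set $\Delta$ and $\gamma>0$, depending only on $m$, with the following property. Let $\phi$ be a regular formula with $M$ clauses, and let $N$ be the least power of two with $N^m\ge M$. One can define a set $\mathcal W(\ell)\subseteq\Delta^N$ of legal words for each line, with membership decidable in polynomial time, so that:*

1. *If $\phi$ is satisfiable, some coloring is legal on every line.*
2. *If $\phi$ is far, then for every coloring $f$ the average distance from $f|_\ell$ to $\mathcal W(\ell)$ is at least $\gamma$.*

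*Proof.* We first recall a routing fact (Beneš, 1965). Every permutation $\pi$ of $[N]^m$ is a product of $2m-1$ permutations that each change only one coordinate, in the order $1,2,\dots,m,\dots,2,1$.

To see this, form a bipartite multigraph on two copies of $[N]^{m-1}$. For each point $y$, join the last $m-1$ coordinates of $y$ to those of $\pi(y)$. The graph is $N$-regular, so it splits into $N$ perfect matchings. Change the first coordinate of each point to the index of its matching. Then realize the matchings in their $N$ slices simultaneously, by induction. Finally, correct the first coordinate.

Now place the clauses at distinct grid points. Call two clauses adjacent if they share a variable. This graph has degree at most 12, so its edges split greedily into 23 matchings. Regard matching $e$ as an involution $\pi_e$ of the grid, and factor it into successive stages $\pi_{e,1},\dots,\pi_{e,2m-1}$ as above.

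A color consists of three-bit registers. There is an *own* register, and a register $(e,\tau)$ for each $e\in[23]$ and $\tau\in[2m-1]$. Register $(e,0)$ means the own register. There are two kinds of check.

- *Copy checks.* For each $y$, $e$ and $\tau$, register $(e,\tau)$ at $\pi_{e,\tau}(y)$ equals register $(e,\tau-1)$ at $y$.
- *Clause checks.* At a clause $y$, the own register is a satisfying assignment to its variables. Also, whenever $\pi_e(y)\ne y$, register $(e,2m-1)$ at $y$, read as an assignment for the clause $\pi_e(y)$, agrees with the own register on shared variables.

The points of each check lie on one line, and each point takes part in at most $92m$ checks. A word on $\ell$ is legal if it passes all checks contained in $\ell$. A satisfying assignment, copied along the routes, proves part 1.

For part 2, fix a coloring and read each variable's value from the own register of its first clause. This assignment falsifies at least $\gamma_0M$ clauses. At each of them, either the clause check fails or a copy check fails on a route ending there. Routes with different ends share no check, so at least $\gamma_0M$ checks fail.

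Making a line legal requires changing a point of every failed check on it. Summed over lines, at least $\gamma_0M/(92m)$ changes are needed. The lines have total length $mN^m\le m2^mM$, so $\gamma=\gamma_0/(92m^22^m)$ suffices. □

If some $\mathcal W(\ell)$ is empty, then $\phi$ is unsatisfiable and our reduction stops. We assume from now on that none is empty.

### 5.2 Defeating Long Lists with a Small Window

A *window* of width $q$ is a tuple $Q$ of maps $Q_1,\dots,Q_m:[q]\to[N]$. It sends $i\in[q]^m$ to $Q(i)=(Q_1(i_1),\dots,Q_m(i_m))$. It sends each line $\lambda$ of $[q]^m$ into a line $Q(\lambda)$ of $[N]^m$ with the same direction. In a *random* window, all $mq$ entries are independent and uniform.

A *filling* of $Q$ chooses a legal word $w_\lambda\in\mathcal W(Q(\lambda))$ for each $\lambda$, and these words must agree where the lines cross. That is, there must be $g:[q]^m\to\Delta$ such that
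$$w_\lambda(Q_j(i_j))=g(i)\quad\text{whenever $\lambda$ has direction $j$ and $i\in\lambda$.}$$

Given lists $E(\ell)\subseteq\mathcal W(\ell)$, call $\lambda$ *listed* if $w_\lambda\in E(Q(\lambda))$. Let $\omega_E(Q)$ be the largest fraction of listed lines in any filling of $Q$, or $0$ if there is no filling.

For a list size $R$, set
$$\beta=\frac{\gamma}{2^{m+1}(m+1)},\qquad r=\Big\lceil\frac{\ln(2R)}{\beta^2}\Big\rceil,\qquad q=r+\Big\lceil\frac{8m}{\gamma^2}\ln\big(2N^{mr}|\Delta|^{r^m}\big)\Big\rceil .\tag{3}$$
Note that $\beta$ does not depend on $R$. If $R$ is polynomial in $N$, then $q$ is polylogarithmic in $N$.

**Lemma 5.** *If $\phi$ is far and every list has at most $R$ words, then a random window of width $q$ satisfies $\mathbb E\,\omega_E(Q)\le1-\beta/2$.*

*Proof.* We may assume that all lists are nonempty. We define a small family of colorings of the whole grid. We then show that every mostly listed filling is close to a member of the family, and that a random window exposes the errors of all members at once.

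*Step 1: the family.* Take any maps $\alpha_1,\dots,\alpha_m:[r]\to[N]$ and any $f_0:[r]^m\to\Delta$. We define $f_j:[N]^j\times[r]^{m-j}\to\Delta$ for $j=1,\dots,m$ in turn. For $y\in[N]^{j-1}$ and $s=(s_{j+1},\dots,s_m)\in[r]^{m-j}$, let $f_j(y,\cdot,s)$ be the first word $w$ in the list of the line
$$\big(y,\ \cdot\ ,\alpha_{j+1}(s_{j+1}),\dots,\alpha_m(s_m)\big)$$
that minimizes the number of $a\in[r]$ with $w(\alpha_j(a))\ne f_{j-1}(y,a,s)$.

Let $\mathcal F$ be the set of all resulting colorings $f_m$. It does not depend on $Q$, and $|\mathcal F|\le N^{mr}|\Delta|^{r^m}$.

*Step 2: approximating a filling.* Fix any $Q$ and a filling in which at most a $\beta$ fraction of lines are unlisted. In each direction, at most an $m\beta$ fraction are then unlisted. We claim that some $f\in\mathcal F$ satisfies
$$\Pr_{i\in[q]^m}[f(Q(i))\ne g(i)]\le(2^m-1)(m+1)\beta.\tag{4}$$

Choose independent uniformly random maps $\sigma_1,\dots,\sigma_m:[r]\to[q]$. Run Step 1 with $\alpha_j=Q_j\circ\sigma_j$ and $f_0(s)=g(\sigma_1(s_1),\dots,\sigma_m(s_m))$. Let $e_j$ be the probability that
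$$f_j\big(Q_1(i_1),\dots,Q_j(i_j),s_{j+1},\dots,s_m\big)\ne g\big(i_1,\dots,i_j,\sigma_{j+1}(s_{j+1}),\dots,\sigma_m(s_m)\big),$$
taken over the maps $\sigma$ and uniform $i\in[q]^m$ and $s\in[r]^m$. Then $e_0=0$.

To bound $e_j$, consider the line
$$\lambda=(i_1,\dots,i_{j-1},\ \cdot\ ,\sigma_{j+1}(s_{j+1}),\dots,\sigma_m(s_m)).$$
It is uniform among the lines of direction $j$, and it is independent of $\sigma_j$. Let $g_\lambda:[q]\to\Delta$ be the restriction of $g$ to it. For $w\in E(Q(\lambda))$, put
$$D(w)=\Pr_{c\in[q]}[w(Q_j(c))\ne g_\lambda(c)],\qquad \hat D(w)=\Pr_{a\in[r]}[w(\alpha_j(a))\ne g_\lambda(\sigma_j(a))].$$
Fact B, applied conditionally on $\lambda$, gives $\mathbb E\max_w|D(w)-\hat D(w)|\le\beta$.

Let $w^*$ be the word that Step 1 selects here, so that $e_j=\mathbb E\,D(w^*)$. It is fitted to the $r$ targets
$$f_{j-1}\big(Q_1(i_1),\dots,Q_{j-1}(i_{j-1}),a,s_{j+1},\dots,s_m\big),\qquad a\in[r].$$
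Let $\nu$ be the fraction of these targets that differ from $g_\lambda(\sigma_j(a))$. Then $\mathbb E\,\nu=e_{j-1}$.

If $\lambda$ is listed, then $w_\lambda$ is a candidate and misses exactly a $\nu$ fraction of the targets. So $w^*$ misses at most a $\nu$ fraction, and $\hat D(w^*)\le2\nu$. If $\lambda$ is unlisted, we use $D(w^*)\le1$. Together these give
$$e_j\le2e_{j-1}+\beta+m\beta .$$
Hence $e_m\le(2^m-1)(m+1)\beta$, and some choice of the maps $\sigma$ gives Eq. 4.

*Step 3: sampling.* For a fixed coloring $f$, let $Y_f(Q)$ be the average, over all lines $\lambda$ of $[q]^m$, of
$$\min_{w\in E(Q(\lambda))}\ \Pr_{i\in\lambda}\big[w(Q_j(i_j))\ne f(Q(i))\big],$$
where $j$ is the direction of $\lambda$. In a random window, $Q(\lambda)$ is a uniform line of direction $j$ and is independent of $Q_j$. Since $q\ge r$, Lemma 4 and Fact B give $\mathbb E\,Y_f\ge\gamma-\beta$.

Changing one entry of $Q_j$ changes each term of direction $j$ by at most $1/q$. In any other direction it affects only a $1/q$ fraction of the terms. So it changes $Y_f$ by at most $1/q$. By Fact C and Eq. 3,
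$$\Pr[Y_f\le3\gamma/4-\beta]\le\exp\big(-\gamma^2q/(8m)\big)\le\frac1{2|\mathcal F|}.$$
With probability at least $1/2$, therefore, $Y_f(Q)>3\gamma/4-\beta$ for every $f\in\mathcal F$.

Suppose such a window had a filling with at most a $\beta$ fraction of unlisted lines. Take $f$ from Eq. 4, and use $w_\lambda$ as the candidate on each listed line. This gives
$$Y_f(Q)\le\beta+(2^m-1)(m+1)\beta\le\gamma/2-\beta,$$
a contradiction. So $\omega_E(Q)<1-\beta$ with probability at least $1/2$, which proves the lemma. □

### 5.3 Building the Constraint System

Three steps remain. A product of windows makes the listed fraction small. Hashing reduces the number of values to $\Lambda$. Sampling reduces the number of slots to about $\Lambda$.

**Lemma 6.** *Fix $m\ge2$ and a rational $\eta\in(0,1/4)$. For sufficiently large regular formulas $\phi$, a randomized algorithm running in time $2^{N(\log N)^{O(1)}}$ either correctly reports that $\phi$ is unsatisfiable or outputs a system $\Phi$ with $\Lambda=2^{d^2}\ge N$ and $P\le\Lambda^{1+\eta}$. Moreover:*

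1. *If $\phi$ is satisfiable, so is $\Phi$.*
2. *If $\phi$ is far, the probability of outputting a system with $\mathrm{cost}(\Phi)<(1-4\eta)\log\Lambda$ is $o(1)$.*

*Proof.* *Parameters.* Choose a constant $t$ with $(1-\beta/2)^t\le\eta$. Let $X$ be the set of tuples
$$\xi=\big((\ell_1,w_1),\dots,(\ell_t,w_t)\big),\qquad w_a\in\mathcal W(\ell_a),$$
and let $J=\lceil\log|X|\rceil+1=O(N)$. The variables of $\Phi$ are the tuples $(\ell_1,\dots,\ell_t,j)$ with $j\in[J]$. Their number is $\kappa=(mN^{m-1})^tJ\ge NJ$.

Take the least $d$ for which $\Lambda=2^{d^2}$ satisfies $\Lambda^\eta\ge\kappa^2$. Put
$$R=2\kappa\Lambda,\qquad C=\lceil\kappa\Lambda/\eta^2\rceil,$$
and take $q$ from Eq. 3. The numbers $\kappa,\Lambda,R,C$ are polynomial in $N$, and $q$ is polylogarithmic.

*Construction.* Choose independent uniformly random functions $h_1,\dots,h_J:X\to[\Lambda]$. Then generate $C$ constraints independently, as follows.

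Draw $t$ independent random windows $Q^1,\dots,Q^t$. The constraint has a slot for each $(\lambda_1,\dots,\lambda_t,j)$, where the $\lambda_a$ are lines of $[q]^m$ and $j\in[J]$. The variable in this slot is $(Q^1(\lambda_1),\dots,Q^t(\lambda_t),j)$.

A choice of one filling per window associates an element $\xi\in X$ with each $(\lambda_1,\dots,\lambda_t)$, consisting of the image lines and their words. This choice contributes the permitted tuple that has $h_j(\xi)$ in slot $(\lambda_1,\dots,\lambda_t,j)$. If some window has no filling, report that $\phi$ is unsatisfiable.

For large $N$ we have $P=C(mq^{m-1})^tJ\le\kappa^2\Lambda\le\Lambda^{1+\eta}$. The hash tables have size $2^{O(N)}$. Each constraint is found by examining at most $|\Delta|^{Ntmq^{m-1}}$ choices of words. This gives the stated running time.

*Completeness.* A coloring $f$ that is legal on all lines gives a filling of every window. Assigning $h_j\big((\ell_1,f|_{\ell_1}),\dots,(\ell_t,f|_{\ell_t})\big)$ to the variable $(\ell_1,\dots,\ell_t,j)$ satisfies every constraint.

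*Soundness.* Let $\phi$ be far. A *menu* gives each variable $u$ a set $U_u\subseteq[\Lambda]$ of size at most $\Lambda^{1-\eta}$. There are at most $2^{\kappa\Lambda}$ menus. Call $\xi\in X$, with lines $\ell_1,\dots,\ell_t$, *heavy* for a menu if $h_j(\xi)\in U_{(\ell_1,\dots,\ell_t,j)}$ for at least $\eta J$ indices $j$.

For a fixed menu, the elements of $X$ are heavy independently. Once $\Lambda^{\eta^2}\ge4$, each is heavy with probability at most
$$2^J\Lambda^{-\eta^2J}\le2^{-J}\le\frac1{2|X|}.$$
So the probability that $R$ or more are heavy is at most $|X|^R(2|X|)^{-R}=2^{-2\kappa\Lambda}$. Except with probability $2^{-\kappa\Lambda}$, every menu has fewer than $R$ heavy elements. Fix hash functions with this property.

Fix a menu. For $a\in[t]$, let $E^a(\ell)$ consist of the words $w$ such that $(\ell,w)$ is the $a$th component of a heavy element. These lists have size at most $R$.

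Consider a constraint and any fillings of its windows. The element associated with $(\lambda_1,\dots,\lambda_t)$ can be heavy only if each $\lambda_a$ is listed in $E^a$. The fraction of tuples $(\lambda_1,\dots,\lambda_t)$ with a heavy element is therefore at most
$$\prod_{a=1}^t\omega_{E^a}(Q^a).$$
This product lies in $[0,1]$. By Lemma 5 and the independence of the windows, its expectation is at most $\eta$. By Fact C, its average over the $C$ constraints exceeds $2\eta$ with probability at most $e^{-2\eta^2C}\le2^{-2\kappa\Lambda}$. Except with probability $2^{-\kappa\Lambda}$, the average is thus at most $2\eta$ for every menu.

Assume this holds. An element that is not heavy has fewer than $\eta J$ of its hash values on the menu. So for every menu and every choice of permitted tuples, at most a $3\eta$ fraction of the slots receive a value on the menu.

Finally, given distributions $\mu_u$, use the menu $U_u=\{b:\mu_u(b)\ge\Lambda^{-(1-\eta)}\}$. Each slot whose value is off this menu costs more than $(1-\eta)\log\Lambda$. Hence
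$$\mathrm{cost}(\Phi)\ge(1-3\eta)(1-\eta)\log\Lambda\ge(1-4\eta)\log\Lambda.\qquad\square$$

We can now prove the main result.

**Theorem 7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPSUBEXP}$, and let $\epsilon\in(0,1/2)$. No randomized polynomial-time algorithm distinguishes*
$$\mathrm{OPT}=1\qquad\text{from}\qquad\mathrm{OPT}<L^{-(1/2-\epsilon)L},$$
*even for one binary string and a non-recursive CNF grammar. In particular, none approximates* ViterbiTrain *with ratio $L^{-(1/2-\epsilon)L}$.*

*Proof.* We may take $\epsilon$ rational. Apply Lemma 6 with $\eta=\epsilon/3$, and build $\boldsymbol G_\Phi$ and $x_\Phi$. If $\phi$ is satisfiable, then $\mathrm{OPT}=1$.

Suppose $\phi$ is far and is not reported unsatisfiable. Eq. 2 gives $\log L\le(2+\eta+o(1))\log\Lambda$. Outside the failure event of Lemma 6, Lemma 2 gives
$$-\log\mathrm{OPT}\ge(1-o(1))\frac{1-4\eta}{2+\eta}\,L\log L>\Big(\frac12-\epsilon\Big)L\log L$$
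for large formulas. The last step uses $(1-4\eta)/(2+\eta)\ge\frac12-\frac94\eta$.

Now suppose a distinguishing algorithm exists. Take any language in NP and any $\delta>0$. Fact A maps inputs of length $n_0$ to formulas with $M\le n_0^c$ clauses, for some constant $c$. Choose $m\geq 2$ with $m>2c/\delta$, so that $N\le2n_0^{\delta/2}$. The reduction followed by the algorithm decides the language with bounded error in time $2^{N(\log N)^{O(1)}}$. This is at most $2^{n_0^\delta}$ for large $n_0$, so $\mathrm{NP}\subseteq\mathrm{BPSUBEXP}$. □

Unlike the grammars of Theorem 3, these grammars may be superpolynomially larger than the string.

## 6 Extensions of the Hardness Result

Ordinary EM aims to maximize the marginal likelihood $\prod_i\sum_zp(x_i,z\mid\boldsymbol\theta)$. By Lemma 2, its optimum equals OPT on our instances.

**Corollary 8.** *Theorems 3 and 7 also hold for maximum marginal likelihood.*

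We next fix all the nonterminals and binary rules, and allow only the vocabulary to grow.

The reduction uses the $t$-fold clause–variable game of a regular formula. A referee picks a uniform $t$-tuple $c$ of clauses and a uniform $p\in[3]^t$, which selects one literal from each clause. Let $\mathrm{var}(c,p)$ be the tuple of selected variables. One player sees $c$ and gives a satisfying assignment for each clause. The other sees $\mathrm{var}(c,p)$ and gives $t$ values. They win if they agree in all $t$ coordinates.

By the parallel repetition theorem (Raz, 1998), there is a sequence $\delta_t\to0$ such that the winning probability on any far formula is at most $\delta_t$.

**Theorem 9.** *For every $k\ge2$ and $\epsilon\in(0,1-1/k]$, there is a fixed non-recursive set of binary rules, with $k$ tags, for which approximating* ViterbiTrain *with ratio $(1/k+\epsilon)^L$ is NP-hard. This holds when every tag may rewrite to every terminal.*

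*Proof.* The tags are $1,\dots,k$. All sentences have length $L_0=3^tk^{2^t}$. Their positions are indexed by pairs $(p,g)$, where $p\in[3]^t$ and $g:\{0,1\}^t\to[k]$.

Let $a\in(\{0,1\}^3\setminus\{000\})^t$ specify truth values for the literals of $t$ clauses. Let $a(p)\in\{0,1\}^t$ be the values selected by $p$. For each $a$, include a rule rewriting $S$ to the tag sequence that has $g(a(p))$ at position $(p,g)$. These $7^t$ rules, and their binarizations, depend only on $k$ and $t$.

The sample has one sentence for each tuple $c$ of clauses. Let $\mathrm{neg}(c,p)\in\{0,1\}^t$ mark the selected literals that are negated. The terminal at position $(p,g)$ of sentence $c$ is the pair
$$(\mathrm{var}(c,p),h),\qquad\text{where } h(b)=g(b\oplus\mathrm{neg}(c,p)).$$

Choosing derivations amounts to choosing an answer $a_c$ for each $c$, which is a strategy for the first player. At a uniform position $(c,p,g)$ of the sample, $h$ is uniform and independent of $(c,p)$. The tag there is $h(b)$, where $b=a_c(p)\oplus\mathrm{neg}(c,p)$ is that player's assignment to the selected variables.

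Only the rules of $S$ contribute to $\mathrm{Syn}$. Comparing with uniform probabilities on them gives $7^{-tL/L_0}\le\mathrm{Syn}(\boldsymbol z)\le1$.

If the formula is satisfiable, answer according to a satisfying assignment. The tag is then uniform and is determined by the word, so $I(\text{word};\text{tag})=\log k$. By Eq. 1,
$$\mathrm{OPT}\ge2^{-L\,H(\text{word})}\big(k\,7^{-t/L_0}\big)^L.$$

If the formula is far, fix any derivations. Given $\mathrm{var}(c,p)$, let $b$ and $b'$ be independent draws from the conditional distribution of the first player's assignment. Answering $b'$ is a randomized strategy for the second player, so $\Pr[b=b']\le\delta_t$. It follows that $\Pr[h(b)=h(b')]\le\delta_t+1/k$.

This last probability is the average collision probability of the tag given the word. Entropy is at least the negative logarithm of collision probability. By Jensen's inequality, $H(\text{tag}\mid\text{word})\ge-\log(\delta_t+1/k)$. So $I(\text{word};\text{tag})\le\log(1+k\delta_t)$, and
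$$\mathrm{OPT}\le2^{-L\,H(\text{word})}(1+k\delta_t)^L.$$

Choose the constant $t$ so that $(1+k\epsilon)7^{-t/L_0}>1+k\delta_t$. The factor $2^{-L\,H(\text{word})}$ is computable from the sample, so an algorithm with ratio $(1/k+\epsilon)^L$ distinguishes the two cases. □

With two tags, this turns the bound $1/2+\epsilon$ of Cohen and Smith into $(1/2+\epsilon)^L$, using only a fixed set of binary rules.

## 7 Initializers That Match the Bounds

We now show that Theorems 7 and 9 are tight. Each algorithm chooses derivations and then takes relative frequencies. Viterbi EM never decreases $\mathcal L$, so it keeps the guarantee when started from this point.

### 7.1 Canonical Initialization

Call a nonterminal node *lexical* or *binary* according to the rule used there. The *signature* of a lexical node is its terminal, and that of a binary node is its nonterminal. The *type* of a binary node is the triple consisting of its nonterminal and the signatures of its two children.

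The procedure CanonicalInit has three steps.

1. Find any derivation of each training string.
2. Choose one representative node of each type that occurs. At every node of that type, relabel each lexical child with the nonterminal of the corresponding child of the representative.
3. Set $\boldsymbol\theta$ to the relative frequencies.

Step 2 gives valid derivations of the same strings, because each rule it introduces was used at a representative or at one of its children. It changes no signature. Afterwards, the type of a binary node determines its rule.

**Theorem 10.** CanonicalInit *runs in polynomial time and returns a solution with*
$$\mathcal L(\boldsymbol\theta,\boldsymbol z)\ge(64|\Sigma|^3L)^{-L/2}.$$
*For $|\Sigma|=L^{o(1)}$, it therefore has ratio $L^{-(1/2+o(1))L}$, both for* ViterbiTrain *and for marginal likelihood.*

*Proof.* There are $L$ lexical nodes and fewer than $L$ binary nodes. Let $n_A$ be the number of binary nodes labeled $A$, and let $A(v)$ be the label of node $v$. Give each used binary rule the weight $F_{A\to BC}/n_A$. Let $\Pi$ be the product of these weights over all binary nodes. We bound $\Pi$ in two ways.

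First, each used rule has count at least one, so
$$\Pi\ge\prod_{v\text{ binary}}\frac1{n_{A(v)}}.\tag{5}$$

Second, give signatures the weights $\chi(a)=1/(2|\Sigma|)$ for terminals and $\chi(A)=n_A/(2L)$ for nonterminals. These sum to at most one. Give a binary rule of $A$ the total of $\chi(s)\chi(s')$ over the types $(A,s,s')$ that use it. Each type uses only one rule, so the rules of $A$ receive total weight at most one.

Relative frequencies do at least as well as these weights. So $\Pi$ is at least the product of $\chi$ over the signatures of all non-root nodes. Including the roots only lowers the product, whence
$$\Pi\ge(2|\Sigma|)^{-L}\prod_{v\text{ binary}}\frac{n_{A(v)}}{2L}.\tag{6}$$
Multiplying Eq. 5 by Eq. 6 gives $\Pi^2\ge(4|\Sigma|L)^{-L}$.

Finally, give each used binary rule weight $F_{A\to BC}/(2n_A)$ and each lexical rule weight $1/(2|\Sigma|)$. These weights sum to at most one for each nonterminal. Hence
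$$\mathcal L^*(\boldsymbol z)\ge2^{-L}\,\Pi\,(2|\Sigma|)^{-L}\ge(64|\Sigma|^3L)^{-L/2}.$$
The marginal likelihood is at least $\mathcal L$, and both optima are at most one. □

For unrestricted alphabets, any derivations satisfy $\mathcal L^*(\boldsymbol z)\ge(2L)^{-2L}$, since they have fewer than $2L$ rule occurrences. Under the assumption of Theorem 7, the best ratio for general CNF grammars is thus $L^{-\Theta(L)}$.

### 7.2 Grammars with Few Binary Rules

**Theorem 11.** *For CNF grammars with $r$ binary rules and $k$ tags, ratio $k^{-L}$ is attainable in time $(L+1)^{O(r+k)}|\boldsymbol G|^{O(1)}$. If there are $r'$ rules in total,* ViterbiTrain *can be solved exactly in time $(L+1)^{O(r')}|\boldsymbol G|^{O(1)}$.*

*Proof.* The factor $\mathrm{Syn}(\boldsymbol z)$ is determined by the vector of counts $F_{A\to BC}$ and $F_A^{\rm lex}$. There are at most $(L+1)^{r+k}$ such vectors.

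Run CKY, storing for each span and nonterminal every attainable vector, together with one derivation that attains it. Vectors add when subderivations are combined. Combine the sentences in the same way, and return derivations that maximize $\mathrm{Syn}$. Since $0\le I(\text{word};\text{tag})\le\log k$, Eq. 1 gives ratio $k^{-L}$.

For an exact solution, store the counts of all $r'$ rules. These determine $\mathcal L^*$. □

For CNF grammars, then, bounding the whole grammar makes Viterbi training polynomial, while bounding only the non-lexical rules leaves it NP-hard.

## 8 Related Work

The closest work is that of Cohen and Smith (2010). From their reduction we keep the outer design, with one nonterminal per constraint and one rule per permitted tuple. We also keep the idea that sharing parameters penalizes inconsistent choices. Cohen and Smith (2012) prove NP-hardness of unsupervised log-loss minimization for probabilistic grammars.

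Abe and Warmuth (1992) prove that the maximum likelihood of a string under two-state probabilistic automata is hard to approximate within $2^{L^{1-\epsilon}}$ when the alphabet is part of the input. Their model class differs from ours. The observation that $k$ hidden states gain at most a factor $k^L$ over a unigram model, which underlies Theorem 11, also goes back to them. Dynamic programming over count vectors is familiar from parametric inference (Pachter and Sturmfels, 2004). Cardinal et al. (2010) survey hardness results for other minimum-entropy problems.

Several of our tools come from elsewhere.

- Lemma 1 is the convexity argument of Behrend (1946). Hesse (2003) used convexity in a similar way to force unique paths in layered graphs.
- Routing constraints through a structured graph, as in Lemma 4, is standard in PCP constructions (Polishchuk and Spielman, 1994; Dinur and Meir, 2011).
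- Lemma 5 extends a small sample to a global solution and then takes a union bound. This pattern comes from property testing and the subsampling of dense constraint systems (Goldreich et al., 1998; Aaronson et al., 2014; Bernasconi et al., 2026). Our system is not dense, and we carry out the extension one coordinate at a time.
- Allowing a list of answers is related to allowing leakage between provers (Asadi et al., 2026).
- The hashing in Lemma 6 is the usual random construction of a list-recoverable code. Random sampling of a verifier's tests appears in Zuckerman (1996).
- Theorem 9 uses a $k$-ary long code (Bellare et al., 1998) and the collision calculation of the leftover hash lemma (Impagliazzo et al., 1989).

## 9 Conclusion

For CNF grammars over a fixed alphabet of at least two letters, polynomial-time Viterbi training must lose $(\frac12-o(1))\log L$ bits per token in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPSUBEXP}$. A simple initializer matches this to first order. With fixed binary rules and $k$ tags, the corresponding loss is $\log k$ bits, unless P = NP.

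We have not obtained the constant $1/2$ from P ≠ NP alone, or for grammars of size polynomial in $L$. The exact constant for unrestricted alphabets also remains open.
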